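\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}

\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\piv}{\mathrm{piv}}
\newcommand{\org}{\mathrm{org}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aone}{\mathrm{A1}}
\newcommand{\Atwo}{\mathrm{A2}}
\newcommand{\DE}{D_{\mathrm{Euc}}}
\newcommand{\DTV}{D_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Reusing One Monte Carlo Sample \\
for Calculating the Shapley-Shubik Power Index \\
in All Weighted Majority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ushioda, Tanaka and Matsui analyzed two Monte Carlo algorithms for the Shapley-Shubik power index of a given weighted majority game. We ask how many random permutations are needed when one sample must be accurate for all $n$-player games at once, the players being numbered in order of weight. For their algorithm based on originators, $\Order(1/\varepsilon^2)$ permutations make the expected worst-case Euclidean error at most $\varepsilon$, for every $n$. In total variation distance, for large $n$ and small $\varepsilon$, this algorithm requires $n^{2/3}/\varepsilon^2$ permutations, up to a factor $\Order(\ln^4 n)$. The naive algorithm requires $\Omega(\ln n/\ln\ln n)$ permutations even for coordinatewise error $1/2$. \\
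keywords: Games/Voting, Monte Carlo algorithm, uniform convergence, threshold functions
\end{abstract}

\section{Introduction}

The weight of a voter can be a poor guide to the voter's influence. The Shapley-Shubik power index (S-S index)~\cite{SS} measures influence by the probability that the voter completes a winning coalition when the votes are cast in random order.

For weighted majority games, Deng and Papadimitriou~\cite{DP} proved that exact evaluation of the index is \#P-complete. Sampling has been used since Mann and Shapley~\cite{MS}; see~\cite{CGT,Bach,MCFH} for error bounds and refinements. Ushioda, Tanaka and Matsui~\cite{UTM} compared the naive algorithm (Algorithm~A1), which credits each sampled permutation to its pivot, with an algorithm (Algorithm~A2) that divides the credit equally among a group of heaviest players.

These guarantees concern a game that is fixed before the sample is drawn. Someone who designs a voting rule, as in the inverse problem studied by De, Diakonikolas and Servedio~\cite{DDS}, has to compare many games. It is natural to store one sample and tune the weights and the quota against it. The final game then depends on the sample, and the guarantees no longer apply. We therefore ask how large a sample must be to be accurate for \emph{every} game.

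We know of no earlier treatment of this question. Li and Yu~\cite{LY} reuse a sample for different values of a single game. The VC dimension, used for cooperative games in~\cite{BPZ}, gives a routine bound of $\Order(n\ln n/\varepsilon^2)$ samples, since the effect of one permutation is determined by $\Order(n)$ linear inequalities in the weights and the quota. We show that, for Algorithm~A2, the dependence on $n$ disappears in the Euclidean distance and has exponent exactly $2/3$ in the total variation distance. No condition is placed on the quota or on the sizes of the weights.

Our main tool approximates a game with sorted weights, to accuracy $\eta$, using about $\eta^{-2/3}$ parameters. The closest earlier result is due to Diakonikolas and Servedio~\cite{DS}. They approximate a threshold function under the uniform distribution by one with integer weights at most $n^{3/2}2^{\tilde{\Order}(\eta^{-2/3})}$, using Hal\'asz's anti-concentration theorem~\cite{Hal} for well-separated weights. We also exploit separated weights, but we derive anti-concentration from the fact, basic to~\cite{UTM}, that the $i$-th heaviest player has index at most $1/i$. Anti-concentration for a related distribution, for quotas that are not extreme, appears in~\cite{DDS}. We further borrow Owen's integral formula~\cite{Owen}, the ocean of minor players of Milnor and Shapley~\cite{MiSh}, Birg\'e's blocks for monotone functions~\cite{Birge}, and the use of random approximants with a margin~\cite{SFBL,DS}.

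Section~\ref{notation} fixes the notation. Section~\ref{naive} shows that Algorithm~A1 has no uniform guarantee independent of $n$. Section~\ref{approx} proves the approximation theorem. Sections~\ref{upper} and~\ref{lower} give the upper and lower bounds for Algorithm~A2. The results are collected in Table~\ref{summary}.

\begin{table}[htb]
\caption{Number of Samples Required for All Games at Once.}\label{summary}
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{|l|c|c|c|}
\hline
Error & A1, necessary & A2, necessary & A2, sufficient \\
\hline
player $i$ & --- &
$\displaystyle\Omega\Big(\frac{1}{i^{4/3}\varepsilon^2}\Big)$ &
$\displaystyle\Order\Big(\frac{\ln^4(2i)}{i^{4/3}\varepsilon^2}\Big)$ \\[1ex]
\hline
Euclidean &
$\displaystyle\Omega\Big(\frac{\ln n}{\ln\ln n}\Big)$ &
$\displaystyle\Omega\Big(\frac{1}{\varepsilon^2}\Big)$ &
$\displaystyle\Order\Big(\frac{1}{\varepsilon^2}\Big)$ \\[1ex]
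\hline
total variation & $\Omega(n)$ &
$\displaystyle\Omega\Big(\frac{n^{2/3}}{\varepsilon^2}\Big)$ &
$\displaystyle\Order\Big(\frac{n^{2/3}\ln^4(2n)}{\varepsilon^2}\Big)$ \\[1ex]
\hline
\end{tabular}
\end{center}
The requirement is that the largest error over all games has expectation at most $\varepsilon$. The lower bounds assume that $n$ and $i$ are large and that $\varepsilon$ (in the first row, $i\varepsilon$) is below an absolute constant.
\end{table}

\section{Notations and Definitions}\label{notation}

Let $N=\{1,\ldots,n\}$. A \emph{weighted majority game} $G=[q;w_1,\ldots,w_n]$ consists of positive integers with $q\le w_1+\cdots+w_n$. A coalition wins if its total weight is at least $q$.

\begin{assumption}\label{sorted}
The players are numbered so that $w_1\ge w_2\ge\cdots\ge w_n$.
\end{assumption}

\noindent
This excludes no game. It means that a stored permutation is a permutation of ranks. Let $\mathcal G_n$ be the set of games satisfying Assumption~\ref{sorted}. Our constructions may use positive real data: multiplying all data by a large number and rounding up gives a member of $\mathcal G_n$ with the same winning coalitions.

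The \emph{pivot} $\piv_G(\pi)$ of a permutation $\pi$ of $N$ is the last player of its shortest winning initial segment. The S-S index $\varphi_i(G)$ is the probability that a uniformly random permutation has pivot $i$.

\begin{lemma}[\cite{UTM}]\label{swap}
If $\pi$ has pivot $k\ge2$, then exchanging the players $k$ and $k-1$ gives a permutation with pivot $k-1$.
\end{lemma}

\noindent
Hence $\varphi_1\ge\cdots\ge\varphi_n$ and $\varphi_i\le1/i$.

For $j\le\ell$, let $\pi^{j\to\ell}$ be obtained from $\pi$ by putting $\ell$ in the place of $j$, and $k-1$ in the place of $k$ for $j<k\le\ell$. Exchanging $\ell$ and $\ell-1$ in $\pi^{j\to\ell}$ gives $\pi^{j\to\ell-1}$. By Lemma~\ref{swap}, for $j=\piv_G(\pi)$ there is therefore an integer $\org_G(\pi)\ge j$ with
\begin{equation}\label{org}
\{\ell\ge j\mid \piv_G(\pi^{j\to\ell})=\ell\}=\{j,j+1,\ldots,\org_G(\pi)\}.
\end{equation}
In the terminology of~\cite{UTM}, $\org_G(\pi)$ is the pivot of the \emph{originator} of $\pi$.

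Let $\pi^{(1)},\ldots,\pi^{(M)}$ be independent uniformly random permutations. Algorithms~A1 and~A2 output
\[
\varphi_i^{\Aone}(G)=\frac1M\sum_{m=1}^M\one[\piv_G(\pi^{(m)})=i],
\qquad
\varphi_i^{\Atwo}(G)=\frac1M\sum_{m=1}^M\frac{\one[\org_G(\pi^{(m)})\ge i]}{\org_G(\pi^{(m)})}.
\]
Both have expectation $\varphi_i(G)$~\cite{UTM}. We use the same permutations for all $G$, and study the worst-case errors
\begin{gather*}
D_i=\max_{G\in\mathcal G_n}\big|\varphi_i^{\Atwo}(G)-\varphi_i(G)\big|,\\
\DE=\max_{G\in\mathcal G_n}\big\|\varphi^{\Atwo}(G)-\varphi(G)\big\|_2,
\qquad
\DTV=\max_{G\in\mathcal G_n}\tfrac12\big\|\varphi^{\Atwo}(G)-\varphi(G)\big\|_1 .
\end{gather*}

In the proofs, we generate a permutation from a sequence $U=(U_1,U_2,\ldots)$ of independent \emph{arrival times}, uniform on $[0,1]$, by sorting $U_1,\ldots,U_n$. We put $w_k=0$ for $k>n$. We write $P$ for the law of $U$, and $P_M$ for the empirical measure of the sample $U^{(1)},\ldots,U^{(M)}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

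\section{Naive Algorithm with a Reused Sample}\label{naive}

For one fixed game, both algorithms have mean squared Euclidean error at most $1/M$, because each averages independent vectors of norm at most one. They behave differently once the sample is reused.

\begin{theorem}\label{thmA1}
There is a constant $C$ with the following property. If $n\ge(2M)^{CM}$, then with probability at least $0.9$ there are a game $G\in\mathcal G_n$ and a player $i$ such that
\[
\varphi_i^{\Aone}(G)=1\quad\mbox{and}\quad\varphi_i(G)<2/n .
\]
\end{theorem}

\begin{proof}
Put $K=1000M^3$, $\beta=1/(100MK^3)$ and $\eta=\beta/(6M)$. For $k\le K$ and $m\le M$, define
\[
x^{(m)}_k=\one[U_k^{(m)}\le1/2],\qquad v_k=\beta n(K+1-k),\qquad t_m=\frac12-\frac{v\cdot x^{(m)}}n .
\]
Then $|t_m-1/2|\le\beta K^2$. Consider four events.

(a) Every entry of the Gram matrix $(x^{(m)}\cdot x^{(m')})$ is within $K/(8M)$ of its mean. By Hoeffding's inequality~\cite{Hoef}, this fails with probability at most $2M^2e^{-31M}<0.01$.

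(b) No $U_k^{(m)}$ with $k\le K$ is within $2\beta K^2$ of $1/2$. This fails with probability at most $4\beta MK^3=0.04$.

(c) Some player $i>n/2$ has $|U_i^{(m)}-t_m|\le\eta$ for all $m$. The $t_m$ depend only on the first $K$ players. For $n\ge2K$, this event thus fails with probability at most $\exp(-(2\eta)^Mn/2)$.

(d) For all $m$ and $t\in[0,1]$, the number of $k\in N$ with $U_k^{(m)}<t$ is within $\eta n$ of $tn$. By Theorem~\ref{tools}~(1) in the Appendix, this fails with probability at most $2M\exp(-2\eta^2n)$.

Since $1/\eta$ is polynomial in $M$, all four events hold with probability at least $0.9$ when $C$ is large. Assume that they hold.

Let $p_m$ be the number of predecessors of $i$ in $\pi^{(m)}$, and put $r_m=n/2-p_m-v\cdot x^{(m)}$. By (c) and (d), $|r_m|\le2\eta n$. The mean Gram matrix has diagonal entries $K/2$ and off-diagonal entries $K/4$. By (a), the least eigenvalue of the Gram matrix is at least $K/4-K/8\ge1$. Hence there is $z\in\mathbb R^K$ with $z\cdot x^{(m)}=r_m$ for all $m$ and
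\[
\|z\|_\infty\le\|z\|_2\le\|r\|_2\le2\eta n\sqrt M\le\beta n/3 .
\]
Let $w_k=1+v_k+z_k$ for $k\le K$, let $w_k=1$ for $K<k\le n$, and let $q=n/2+1$. These weights satisfy Assumption~\ref{sorted}. By (b) and (c), a player $k\le K$ precedes $i$ in $\pi^{(m)}$ exactly when $x_k^{(m)}=1$. The weight preceding $i$ is therefore $p_m+(v+z)\cdot x^{(m)}=n/2$. So $i$ is the pivot of every sampled permutation, while $\varphi_i\le1/i<2/n$.
\end{proof}

Thus Algorithm~A1 needs $\Omega(\ln n/\ln\ln n)$ samples for coordinatewise error $1/2$. In total variation it needs $\Omega(n)$ samples already for a game with equal weights, since its output has at most $M$ nonzero entries.

\section{Approximation of Games with Sorted Weights}\label{approx}

A \emph{state} is a pair $(t,x)$, where $t\in[0,1]$ and $x=(x_1,x_2,\ldots)$ is a 0-1 sequence. Let $\mu$ be the law under which $t$ is uniform and, given $t$, the $x_k$ are independent with mean $t$. For $b\in\{0,1\}$, let $\mu_{j,b}$ be obtained from $\mu$ by overwriting $x_j$ with $b$. Thus $\mu_{j,0}$ and $\mu_{j,1}$ describe the time and the coalition just before and just after player $j$ arrives.

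A \emph{score} is a function $F(t,x)=v\cdot x+Tt$, where $T\ge0$ and $v$ is a nonnegative sequence with finite support. Given a score and a real level $y$, define
\[
\psi_a=\mu_{a,0}(y-v_a\le F<y).
\]
This is the index of player $a$ in the presence of an ocean of mass $T$.

\begin{lemma}\label{index}
{\rm (1)} If $a\ne a'$ and $v_a\ge v_{a'}$, then
\[
\psi_a-\psi_{a'}=\int\frac{x_a(1-x_{a'})}{t(1-t)}\,\one[\,y\le F<y+v_a-v_{a'}]\,d\mu\;\ge\;0 .
\]
{\rm (2)} If at least $r$ indices $k$ satisfy $v_k\ge v_a$, then $\psi_a\le1/r$.
\end{lemma}

\begin{proof}
(1) Put $F'=F-v_ax_a-v_{a'}x_{a'}$. The event defining $\psi_a$ is $F'\in[y-v_a,y)$ if $x_{a'}=0$, and $F'\in[y-v_a-v_{a'},y-v_{a'})$ if $x_{a'}=1$. Removing the corresponding intervals for $\psi_{a'}$ leaves $[y-v_a,y-v_{a'})$ in both cases. So $\psi_a-\psi_{a'}=\mu(y-v_a\le F'<y-v_{a'})$. This equals the integral, because given $t$ the event $(x_a,x_{a'})=(1,0)$ has probability $t(1-t)$ and is independent of $F'$.

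(2) Put $x_k(t)=\one[U_k\le t]$. Then $\psi_k$ is the probability that the nondecreasing function $t\mapsto F(t,x(t))$ jumps at time $U_k$ from below $y$ to at least $y$. These events are almost surely disjoint, so $\sum_k\psi_k\le1$. Now apply (1).
\end{proof}

Under $\mu_{j,b}$, a score is the constant $bv_j$ plus a score in the other coordinates. We may therefore use Lemma~\ref{index} under $\mu_{j,b}$, after deleting the index $j$ and shifting $y$.

\begin{lemma}\label{anti}
Let $F$ be a score with nonincreasing $v$, let $d\ge4$ be even, and let $h>0$. Suppose that $2\le a_0<a_1<\cdots<a_d$ and $v_{a_{r-1}}-v_{a_r}\ge h$ for $1\le r\le d$. Then, for all $j,b,y$ and $0<\tau<1/2$,
\[
\mu_{j,b}\big(\tau\le t\le1-\tau,\;y\le F<y+h\big)\le\frac{16}{d\,a_0}+e^{-d\tau/64}.
\]
\end{lemma}

\begin{proof}
Among the pairs $(a_0,a_1),(a_2,a_3),\ldots,(a_{d-2},a_{d-1})$, keep the $s\ge d/4$ pairs that avoid $j$. Let $Y$ be the sum of $x_a(1-x_{a'})$ over the kept pairs $(a,a')$. Delete the index $j$. By Lemma~\ref{index}, the numbers $\psi_a$ are nonincreasing in $a$, and they are at most $1/(a_0-1)\le2/a_0$ for $a\ge a_0$. So the differences $\psi_a-\psi_{a'}$ over the kept pairs sum to at most $2/a_0$. Lemma~\ref{index}~(1) gives
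\[
\int\frac{Y}{t(1-t)}\,\one[\,y\le F<y+h]\,d\mu_{j,b}\le\frac2{a_0}.
\]
The part of our event on which $Y\ge st(1-t)/2$ thus has measure at most $4/(sa_0)\le16/(da_0)$. Given $t\in[\tau,1-\tau]$, the variable $Y$ is binomial with mean $st(1-t)\ge d\tau/8$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-d\tau/64}$.
\end{proof}

A \emph{sorted threshold function} is a function $f(t,x)=\one[w\cdot x\ge q]$, where $q$ is any integer and $w$ is a nonincreasing integer sequence with finite support. In the next theorem, nothing depends on the size of the support.

\begin{theorem}\label{thmApprox}
For every sufficiently large power of two $d$, there are a countable class $\mathcal H_d$ of 0-1 functions on states and a set $\mathcal B_d$ of states with the following properties.

\noindent
{\rm (1)} The class $\mathcal H_d$ induces at most $(dm)^{Cd\ln d}$ labelings of any $m$ states, and $\mu_{j,b}(\mathcal B_d)\le d^{-2}$ for all $j,b$.

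\noindent
{\rm (2)} For every sorted threshold function $f$, there is a random pair $f^-,f^+\in\mathcal H_d$ such that
\begin{align}
\Prob\big[f^-(p)\le f(p)\le f^+(p)\big]&\ge1-d^{-2}&&(\forall p\notin\mathcal B_d),\label{sand}\\
\Exp\sum_{j=1}^{\ell}\mu_{j,b}(f^-\ne f^+)&\le C\ell\,d^{-3/2}\ln^2d&&(\forall\ell\ge1,\ \forall b).\label{width}
\end{align}
\end{theorem}

\begin{proof}
Put $K=d^5=2^\kappa$, $\tau=d^{-1/2}$ and $\lambda=4\sqrt{\ln d}$. Let $\mathcal B_d$ be the set of states that violate one of the inequalities
\begin{align}
\Big|\sum_{k\le r}(x_k-t)\Big|&\le r/d^2&&(\forall r\ge K),\label{good1}\\
\Big|\sum_{k\in J}(x_k-t)\Big|&\le\lambda\sqrt{|J|}&&(\forall\mbox{ intervals }J\subseteq\{1,\ldots,K-1\}).\label{good2}
\end{align}
Overwriting one coordinate changes each sum by at most one. For large $d$, Hoeffding's inequality therefore gives
\[
\mu_{j,b}(\mathcal B_d)\le\sum_{r\ge K}2e^{-r/d^4}+2K^2e^{-2(\lambda-1)^2}\le d^{-2}.
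\]

\smallskip\noindent
\textbf{Step 1: replacing the small weights by an ocean.}
Given $f=\one[w\cdot x\ge q]$, let $F$ be the score with $v_k=\max\{w_k-w_K,0\}$ and $T=\sum_k\min\{w_k,w_K\}$. Then $v$ is nonincreasing and vanishes from index $K$ on. Summation by parts gives
\[
w\cdot x-F=\sum_{r\ge K}(w_r-w_{r+1})\sum_{k\le r}(x_k-t),\qquad T=\sum_{r\ge K}(w_r-w_{r+1})\,r .
\]
By \eqref{good1}, $|w\cdot x-F|\le T/d^2$ outside $\mathcal B_d$. Put $q_\pm=q\pm T/d^2$. For fixed arrival times, $F$ increases with $t$ at rate at least $T$, also when $x_j$ is held fixed. Hence
\begin{equation}\label{ocean}
\mu_{j,b}(q_-\le F<q_+)\le2d^{-2}.
\end{equation}
(For $T=0$ the event is empty.)

In Steps 2--4 we construct random functions $F^-\le F^+$, treating three ranges of $t$ separately. They will satisfy
\begin{equation}\label{Fsand}
\Prob\big[F^-(p)\le F(p)\le F^+(p)\big]\ge1-d^{-2}\qquad(\forall p\notin\mathcal B_d).
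\end{equation}
Moreover, for every realization and every real $y$, the set $S(y)$ of states with $F^-\le F\le F^+$ and $F^-<y\le F^+$ will satisfy
\begin{equation}\label{Fwidth}
\sum_{j=1}^\ell\mu_{j,b}(S(y))\le C\ell\,d^{-3/2}\ln^2d .
\end{equation}
We use the dyadic intervals $I_s=\{2^s,\ldots,2^{s+1}-1\}$ for $s\ge0$.

\smallskip\noindent
\textbf{Step 2: the range $\tau\le t\le1-\tau$.}
For $s<\kappa$, let $h_s$ be the least number such that $I_s$ can be cut into at most $d$ intervals on each of which $\max v-\min v\le h_s$. Fix such cuttings. Choose $s^*$ maximizing $h_s^2\,2^s$, and put $h=h_{s^*}$ and $a_0=2^{s^*}$. If $h=0$, then $v$ is constant on every interval, and we take $F^\pm=F$. Assume $h>0$.

On each interval $J$, independently, draw $\theta$ uniformly between $\min_Jv$ and $\max_Jv$. For $k\in J$, put $\bar v_k=\max_Jv$ if $v_k\ge\theta$, and $\bar v_k=\min_Jv$ otherwise. Then $\Exp\,\bar v_k=v_k$. Define
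\[
\xi=\sum_{k<K}(\bar v_k-v_k)(x_k-t),\qquad\Delta=\lambda^2h\sqrt{\kappa a_0},\qquad F^\pm=F+\xi\pm\Delta .
\]
Fix a state outside $\mathcal B_d$. The indices rounded up in $J\subseteq I_s$ form an initial segment of $J$. By \eqref{good2}, the contribution of $J$ to $\xi$ thus lies in a fixed interval of length $2h_s\lambda\sqrt{|J|}$. The contributions are independent with mean zero, and the squares of these lengths sum to at most $4\lambda^2\kappa h^2a_0$. Hoeffding's inequality gives $\Prob[|\xi|>\Delta]\le2e^{-\lambda^2/2}=2d^{-8}$, which proves \eqref{Fsand} in this range.

Starting from $a_0$, let $a_r$ be the first index in $I_{s^*}$ with $v_{a_r}\le v_{a_{r-1}}-h$. If this process stopped before producing $a_d$, it would cut $I_{s^*}$ into at most $d$ intervals with $\max v-\min v<h$, contrary to the definition of $h$. So Lemma~\ref{anti} applies, and $d<|I_{s^*}|=a_0\le d^5$. On $S(y)$ we have $|F-y|\le2\Delta$. Covering this window by intervals of length $h$, we see that the part of $S(y)$ in this range has $\mu_{j,b}$-measure at most
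\[
\big(4\lambda^2\sqrt{\kappa a_0}+1\big)\Big(\frac{16}{d\,a_0}+e^{-\sqrt d/64}\Big)\le Cd^{-3/2}\ln^2d .
\]

\smallskip\noindent
\textbf{Step 3: the range $t<\tau$.}
Cut each $I_s$ with $d<2^s<K$ into $d$ blocks of equal length. Call the indices of its first block \emph{leading}. Let every index outside these $I_s$ be a block by itself. Let $v_k^+$ and $v_k^-$ be the maximum and the minimum of $v$ on the block of $k$, and put $F^\pm=v^\pm\cdot x+Tt$. Then $F^-\le F\le F^+$ at every state in this range. Fix $b$ and $y$, and write
\[
\Phi_j(u)=\mu_{j,b}(t<\tau,\;u\cdot x+Tt\ge y).
\]
The part of $S(y)$ in this range has measure $\Phi_j(v^+)-\Phi_j(v^-)$.

Let $u$ be $v^+$ with its leading entries replaced by zero. Suppose that $j$ is not leading, and make the replacements one at a time, starting from the largest index. The replacement at $k$ matters only if $x_k=1$, which has conditional probability $t<\tau$. So it lowers $\Phi_j$ by at most $\tau\psi_k$, where $\psi_k$ refers to the current score with $j$ deleted. The entries before $k$ are still unchanged, so $\psi_k\le1/(k-1)$ by Lemma~\ref{index}~(2). Each $I_s$ has at most $2^s/d$ leading indices, and hence
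\[
\Phi_j(v^+)-\Phi_j(u)\le2\kappa\tau/d .
\]

Let $\sigma$ be the permutation that shifts each of the cut intervals $I_s$ cyclically by one block toward smaller indices, and fixes all other indices. Since $v$ is nonincreasing, $u_k\le v^-_{\sigma(k)}$ for all $k$. Permuting the coordinates by $\sigma$ takes $\mu_{j,b}$ to $\mu_{\sigma(j),b}$, so $\Phi_j(u)\le\Phi_{\sigma(j)}(v^-)$. For leading $j$ we use only $\Phi_j(v^+)\le\tau$. As $\sigma$ preserves every $I_s$, we obtain, for all $s\ge0$,
\[
\sum_{j\in I_s}\big(\Phi_j(v^+)-\Phi_j(v^-)\big)
=\sum_{j\in I_s}\big(\Phi_j(v^+)-\Phi_{\sigma(j)}(v^-)\big)
\le2^s\,\frac{(2\kappa+1)\tau}{d}.
\]
The terms on the left are nonnegative, and the $I_s$ meeting $\{1,\ldots,\ell\}$ have total size less than $2\ell$. So this range contributes at most $2\ell(2\kappa+1)d^{-3/2}$ to \eqref{Fwidth}.

\smallskip\noindent
\textbf{Step 4: the range $t>1-\tau$.}
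Put $W=T+\sum_kv_k$. Then $F(t,x)=W-F(1-t,1-x)$. Using the functions of Step~3, define $F^\pm(t,x)=W-F^\mp(1-t,1-x)$. Again $F^-\le F\le F^+$. The reflection $(t,x)\mapsto(1-t,1-x)$ takes $\mu_{j,b}$ to $\mu_{j,1-b}$. It takes the part of $S(y)$ in this range to $\{t<\tau,\ F^-\le W-y<F^+\}$. Applying Step~3 at levels decreasing to $W-y$, together with Fatou's lemma, gives the same bound as there. This completes the proof of \eqref{Fsand} and \eqref{Fwidth}.

\smallskip\noindent
\textbf{Step 5: the class $\mathcal H_d$.}
Put $f^-=\one[F^-\ge q_+]$ and $f^+=\one[F^+\ge q_-]$. Then \eqref{sand} follows from Step~1 and \eqref{Fsand}. A state with $f^-\ne f^+$ and $F^-\le F\le F^+$ lies in $S(q_-)$ if $F<q_-$, in $S(q_+)$ if $F\ge q_+$, and otherwise in the event of \eqref{ocean}. The states at which $F^-\le F\le F^+$ fails have expected measure at most $2d^{-2}$. This proves \eqref{width}.

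Let $\mathcal H_d$ consist of all realizations of $f^\pm$, for all $f$. There are countably many $f$, each with finitely many realizations. In each of the three ranges of $t$, a member of $\mathcal H_d$ has the form $\one[u\cdot x+\alpha t\ge\beta]$. Here $u$ vanishes from index $K$ on, and is constant on the parts of a partition of $\{1,\ldots,K-1\}$ into at most $2d\kappa$ intervals. There are at most $K^{2d\kappa}$ such partitions. For a fixed partition, these functions are affine halfspaces in dimension at most $2d\kappa+1$, and they induce at most $(m+1)^{2d\kappa+2}$ labelings of $m$ points. Multiplying over the three ranges proves (1).
\end{proof}

\section{Algorithm A2 with a Reused Sample}\label{upper}

We now state the main result.

\begin{theorem}\label{thmA2}
There is a constant $C$ such that the following hold for all $n$, $M$, $\varepsilon>0$ and $0<\delta<1$.

\noindent
{\rm (1)} For each $i\in N$, we have $\Exp[D_i]\le Ci^{-2/3}\ln^2(2i)/\sqrt M$, and
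\[
M\ge C\,\frac{i^{2/3}\ln^4(2i)+\ln(1/\delta)}{\varepsilon^2i^2}
\quad\mbox{implies}\quad\Prob[D_i<\varepsilon]\ge1-\delta .
\]
{\rm (2)} We have $\Exp[\DE]\le C/\sqrt M$, and
\[
M\ge C\,\frac{1+\ln(1/\delta)}{\varepsilon^2}
\quad\mbox{implies}\quad\Prob[\DE<\varepsilon]\ge1-\delta .
\]
{\rm (3)} We have $\Exp[\DTV]\le Cn^{1/3}\ln^2(2n)/\sqrt M$, and
\[
M\ge C\,\frac{n^{2/3}\ln^4(2n)+\ln(1/\delta)}{\varepsilon^2}
\quad\mbox{implies}\quad\Prob[\DTV<\varepsilon]\ge1-\delta .
\]
\end{theorem}

The proof rests on a uniform estimate for the distribution function of the originator. Put
\[
Z_\ell=\max_{G\in\mathcal G_n}\big|P_M(\org_G<\ell)-P(\org_G<\ell)\big| .
\]

\begin{lemma}\label{cdf}
For each $\ell\in N$, we have $\Exp[Z_\ell]\le C\ell^{1/3}\ln^2(2\ell)/\sqrt M$.
\end{lemma}

\begin{proof}
Put $R=\ell^{2/3}\ln^4(2\ell)$. Since $Z_1=0$ and $Z_\ell\le1$, we may assume $\ell\ge2$ and $R<M$.

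\smallskip\noindent
\textbf{Step 1: expressing the event by threshold functions.}
For $j<\ell$, let $p_{j,b}$ be the state $(U_j,x)$ with $x_j=b$ and $x_k=\one[U_k<U_j]$ for $k\ne j$. Its law is $\mu_{j,b}$. Let $\tilde p_j=(U_j,\tilde x)$ be obtained from $p_{j,0}$ by moving coordinate $j$ to the front. Its law is $\mu_{1,0}$. None of these states depends on the game.

Given $G$, put $\tilde w=(w_1,w_1,w_2,\ldots,w_{\ell-1},w_{\ell+1},w_{\ell+2},\ldots)$. The weight preceding player $\ell$ in $\pi^{j\to\ell}$ is $\tilde w\cdot\tilde x$. Consider the sorted threshold functions
\[
f_0=\one[w\cdot x\ge q],\qquad f_1=\one[\tilde w\cdot x\ge q],\qquad f_2=\one[\tilde w\cdot x\ge q-w_\ell].
\]
By \eqref{org}, the event $A_G=\{\org_G<\ell\}$ is
\begin{equation}\label{formula}
A_G=\bigcup_{j<\ell}\big\{f_0(p_{j,0})<f_0(p_{j,1})\ \mbox{ and }\ f_1(\tilde p_j)=f_2(\tilde p_j)\big\}.
\end{equation}

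\smallskip\noindent
\textbf{Step 2: approximating the event.}
Apply Theorem~\ref{thmApprox} to $f_0,f_1,f_2$. Let $\bar A$ be the event \eqref{formula} with each $f_r$ replaced by $f_r^+$. Let $\bar B$ be the event that $f_r^-\ne f_r^+$ in at least one of the $4(\ell-1)$ evaluations in \eqref{formula}. Let $\mathcal C_d$ be the class of all events of these two forms, built from arbitrary members of $\mathcal H_d$. Each uses at most six members, so $\mathcal C_d$ induces at most $(d\ell m)^{Cd\ln d}$ labelings of any $m$ arrival sequences.

Let $\mathcal E_d$ be the event that one of the states in \eqref{formula} lies in $\mathcal B_d$. It does not depend on $G$, and $P(\mathcal E_d)\le3\ell d^{-2}$. Put $Q=(A_G\triangle\bar A)\setminus(\bar B\cup\mathcal E_d)$. If a fixed sequence $U$ lies in $Q$, then $f_r^-\le f_r\le f_r^+$ fails in one of its evaluations. By \eqref{sand}, this has probability at most $4\ell d^{-2}$ over the choice of the random pairs. Now use \eqref{width} for $f_0$, and its case $\ell=1$ for each evaluation of $f_1$ and $f_2$. For every fixed game and every fixed sample, the mean of
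\begin{equation}\label{total}
P(\bar B)+P(\mathcal E_d)+P(Q)+P_M(Q)
\end{equation}
over the random pairs is then at most $C_1\ell d^{-3/2}\ln^2d$, for an absolute constant $C_1$.

For $k\ge0$ put $\eta_k=2^{-k}$. Let $d_k$ be the least $d$ allowed in Theorem~\ref{thmApprox} with $C_1\ell d^{-3/2}\ln^2d\le\eta_k$. Then
\[
d_k\le C(\ell/\eta_k)^{2/3}\ln^{4/3}(2\ell/\eta_k).
\]
For $k\ge1$, choose a realization $\bar A_k,\bar B_k\in\mathcal C_{d_k}$ for which \eqref{total} is at most $\eta_k$. The choice may depend on the game and on the sample. Each of $P(\bar B_k)$, $P(\mathcal E_{d_k})$ and $P(A_G\triangle\bar A_k)$ is at most $\eta_k$, and
\begin{equation}\label{emp}
P_M(A_G\triangle\bar A_k)\le P_M(\bar B_k)+P_M(\mathcal E_{d_k})+\eta_k .
\end{equation}
With $\bar A_0=\emptyset$, we also have $P(\bar A_k\triangle\bar A_{k-1})\le3\eta_k$ for $k\ge1$.

\smallskip\noindent
\textbf{Step 3: chaining.}
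Consider the events $B\setminus B'$ with $B,B'\in\mathcal C_{d_k}\cup\mathcal C_{d_{k-1}}\cup\{\emptyset\}$ and $P(B\setminus B')\le3\eta_k$. Let $\Gamma_k$ be the supremum of $|P_M-P|$ over this class. If the class shatters $m$ points, then $2^m\le(d_k\ell m)^{Cd_k\ln d_k}$. Its VC dimension is therefore at most $V_k=Cd_k\ln d_k\ln(d_k\ell)$, and
\[
V_k\ln(2/\eta_k)\le CR\,\eta_k^{-2/3}\ln^5(2/\eta_k)\le CR\,\eta_k^{-3/4}.
\]
Theorem~\ref{tools}~(3) gives
\[
\Exp[\Gamma_k]\le C\Big(\eta_k^{1/8}\sqrt{R/M}+\eta_k^{-3/4}R/M\Big).
\]
Choose $s\ge1$ with $\eta_s\le\sqrt{R/M}<2\eta_s$. Telescoping through $\bar A_0,\ldots,\bar A_s,A_G$ and using \eqref{emp}, we get
\begin{align*}
|P_M(A_G)-P(A_G)|
&\le2\sum_{k=1}^s\Gamma_k+P_M(A_G\triangle\bar A_s)+P(A_G\triangle\bar A_s)\\
&\le3\sum_{k=1}^s\Gamma_k+P_M(\mathcal E_{d_s})+3\eta_s .
\end{align*}
The last line does not depend on $G$. Its expectation is at most
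\[
C\sqrt{R/M}+C\eta_s^{-3/4}R/M+4\eta_s\le C\sqrt{R/M},
\]
because $\eta_s^{-3/4}R/M\le4\eta_s^{5/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA2}]
Every $L\in N$ satisfies
\[
\frac{\one[L\ge i]}{L}=\frac{\one[L\ge i]}{i}-\sum_{\ell=i+1}^n\frac{\one[L\ge\ell]}{\ell(\ell-1)} .
\]
Taking $L=\org_G$ and using the unbiasedness of Algorithm~A2, we obtain
\[
D_i\le\frac{Z_i}{i}+\sum_{\ell=i+1}^n\frac{Z_\ell}{\ell(\ell-1)} .
\]
Lemma~\ref{cdf} now gives the bound on $\Exp[D_i]$. The bound on $\Exp[\DTV]$ follows from $\DTV\le\frac12\sum_iD_i$.

Replacing one sampled permutation changes $D_i$ by at most $1/(iM)$. By Theorem~\ref{tools}~(2), $D_i$ has variance at most $1/(4i^2M)$. Hence
\[
\Exp[\DE^2]\le\sum_{i=1}^n\Exp[D_i^2]\le\frac CM\sum_{i=1}^\infty\Big(\frac{\ln^4(2i)}{i^{4/3}}+\frac1{i^2}\Big)\le\frac CM .
\]
Finally, replacing one permutation changes each of $\DE$ and $\DTV$ by at most $2/M$. The three probability bounds follow from the bounds on the expectations and Theorem~\ref{tools}~(2).
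\end{proof}

Part (2) has two immediate consequences.

\begin{corollary}
For every $n$ and $0<\varepsilon\le1$, there is a list of $\Order(1/\varepsilon^2)$ permutations on which Algorithm~A2 has Euclidean error less than $\varepsilon$ for every $G\in\mathcal G_n$.
\end{corollary}

\begin{proof}
Take $\delta=1/2$ in Theorem~\ref{thmA2}~(2).
\end{proof}

\begin{corollary}
Let $M$ satisfy the condition in Theorem~\ref{thmA2}~{\rm (2)}. With probability at least $1-\delta$, the following holds for every target $\alpha\in\mathbb R^n$ and every family $\mathcal F\subseteq\mathcal G_n$. If $G^*$ minimizes $\|\varphi^{\Atwo}(G)-\alpha\|_2$ over $\mathcal F$, then
\[
\|\varphi(G^*)-\alpha\|_2\le\min_{G\in\mathcal F}\|\varphi(G)-\alpha\|_2+2\varepsilon .
\]
\end{corollary}

\begin{proof}
For every game, the true and the estimated distances to $\alpha$ differ by at most $\DE$.
\end{proof}

\section{Lower Bound for Algorithm A2}\label{lower}

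For one fixed game, each summand in $\varphi^{\Atwo}_i$ lies in $[0,1/i]$ and so has variance at most $\varphi_i/i$. By the Cauchy-Schwarz inequality, the expected total variation error is at most $\frac12\sqrt{(1+\ln n)/M}$. The factor $n^{1/3}$ in Theorem~\ref{thmA2}~(3) is thus due to reuse. We show that it cannot be removed.

\begin{theorem}\label{thmLower}
There are constants $c>0$ and $n_0$ such that, for all $n\ge i\ge n_0$ and $M\ge1$,
\[
\Exp[D_i]\ge\frac ci\min\Big\{1,\frac{i^{1/3}}{\sqrt M}\Big\}
\qquad\mbox{and}\qquad
\Exp[\DTV]\ge c\min\Big\{1,\frac{n^{1/3}}{\sqrt M}\Big\}.
\]
\end{theorem}

Let $n$ be large, and put $d=\lfloor n^{2/3}\rfloor$ and $\gamma=32/\sqrt d$. For $z\in\{0,1\}^d$, we define weights as follows. The first $2d$ players form $d$ pairs, with weights
\[
w_{2j-1}=u_j+\gamma z_j,\qquad w_{2j}=u_j-\gamma z_j,\qquad u_j=3+\gamma(2d-2j+1).
\]
The players $2d+1,\ldots,\lfloor2n/3\rfloor$ have weight $3$ and are called \emph{middle}. The remaining players have weight $1$ and are called \emph{light}. Each of these two classes has at least $n/3$ members. The weights are sorted, and their sum $W\le3n+2\gamma d^2\le67n$ does not depend on $z$. Given a quota $q$, let $G_z$ be the resulting game, and let $A_z$ be the event $\{\org_{G_z}=n\}$.

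\begin{lemma}\label{separate}
There is a constant $c_0>0$ such that, for every large $n$, some quota $q\in(0,W]$ has the following property. If $z$ and $z'$ differ in at least $d/4$ coordinates, then $P(A_z\triangle A_{z'})\ge c_0$.
\end{lemma}

\begin{proof}
Let $F_z(t)$ be the weight that has arrived by time $t$ in $G_z$. For $0<y\le W$, let $\theta$ be the first time at which $F_0\ge y$. Consider the event that $\theta\in[1/4,3/4]$ and the player arriving at $\theta$ is light. The integral of its probability over $y$ is the expected number of light arrivals in $[1/4,3/4]$, which is at least $n/6$. So we can fix $y$ for which the event has probability at least $1/402$. On this event, $y\le F_0(\theta)<y+1$. Put $q=y+194$.

Now fix $z$ and $z'$. Call a pair \emph{split} if exactly one of its members has arrived by time $\theta$. Let $\mathcal E$ be the above event together with two further conditions:

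(a) at least $d/64$ pairs with $z_j\ne z'_j$ are split;

(b) at least $n/24$ middle players and $n/24$ light players arrive after $\theta$.

\noindent
A pair has one arrival before $1/4$ and the other after $3/4$ with probability $1/8$. A player arrives after $3/4$ with probability $1/4$. By the Chernoff bound, $P(\mathcal E)\ge1/402-3e^{-cd}\ge1/500$ for large $n$. In particular, (b) shows that $q\le W$.

The time $\theta$, the set of split pairs and the event $\mathcal E$ are unchanged when the two arrival times in a pair are exchanged. Condition on all arrival times up to such exchanges, within $\mathcal E$. Then
\[
s_z:=F_z(\theta)-F_0(\theta)=\gamma\sum_{j\ \mathrm{split}}z_j\sigma_j,
\]
where the $\sigma_j$ are independent uniform signs. By Chebyshev's inequality, each of $|s_z|$ and $|s_{z'}|$ exceeds $192$ with probability at most $1/36$. By (a), $s_z-s_{z'}$ is $\gamma$ times a sum of $m\ge d/64$ independent signs. Such a sum has fourth moment at most $3m^2$. The Paley-Zygmund inequality gives $|s_z-s_{z'}|\ge\gamma\sqrt m/2\ge2$ with probability at least $3/16$. So, with conditional probability at least $3/16-2/36>1/8$, the deficits
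\[
r=q-F_z(\theta),\qquad r'=q-F_{z'}(\theta)
\]
lie in $(1,386]$ and differ by at least $2$.

All these conditions are determined by the arrivals up to time $\theta$. Given those arrivals, the remaining players come in uniformly random order. Suppose that $r+2\le r'$; the other case is symmetric. Put $k=\lceil r'\rceil-2\le384$. By (b), for large $n$, with probability at least $25^{-385}$ the next $k$ players are light and the one after them is middle. Assume that this happens.

Since $k\ge r$, the pivot in $G_z$ is light. The light players have equal weights, so $\org_{G_z}=n$.

Since $1<r'-k\le2$, the pivot in $G_{z'}$ is the middle player, say $j$, and the weight preceding $j$ lies in $[q-2,q-1)$. In passing to $\pi^{j\to n}$, the only place other than that of $j$ whose weight changes is the place of player $\lfloor2n/3\rfloor+1$, which gains $2$. So the weight preceding player $n$ in $\pi^{j\to n}$ lies in $[q-2,q-1)$ or in $[q,q+1)$. In neither case is $n$ the pivot, and $\org_{G_{z'}}<n$.

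The lemma follows with $c_0=25^{-385}/4000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLower}]
A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. So we can greedily choose a set $\mathcal Z$ of $\lceil e^{d/8}\rceil$ vectors at mutual distance at least $d/4$. With the quota of Lemma~\ref{separate}, put
\[
e_M=\Exp\max_{z\in\mathcal Z}|P_M(A_z)-P(A_z)| .
\]

First suppose $M\ge C_2d$, where $C_2$ is a large absolute constant. For distinct $z,z'\in\mathcal Z$, Hoeffding's inequality gives $\Prob[P_M(A_z\triangle A_{z'})<c_0/2]\le e^{-c_0^2M/2}$. By a union bound, with probability at least $1/2$ the vectors $a_z=(\one[U^{(m)}\in A_z])_{m\le M}$ are at mutual Euclidean distance at least $\sqrt{c_0M/2}$. Let $\sigma_1,\ldots,\sigma_M$ be new independent uniform signs. By Theorem~\ref{tools}~(4),
\[
\Exp\max_{z\in\mathcal Z}\Big|\sum_m\sigma_ma_{z,m}\Big|\ge c\sqrt{Md}.
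\]
By symmetrization (Theorem~\ref{tools}~(5)), the left side is at most $2Me_M+\sqrt M$. Hence $e_M\ge c\sqrt{d/M}$ for large $n$.

The empirical measure of $M+1$ samples is the average of the empirical measures obtained by omitting one sample. By convexity, $e_M$ is nonincreasing in $M$. Thus $e_M\ge c\min\{1,n^{1/3}/\sqrt M\}$ for all $M$.

In $G_z$, the only light player who can equal $\org_{G_z}$ is $n$. So every light player has error exactly $|P_M(A_z)-P(A_z)|/n$. This gives $\Exp[D_n]\ge e_M/n$ and $\Exp[\DTV]\ge e_M/6$.

It remains to treat $i<n$. Given a game in $\mathcal G_i$, multiply its quota and weights by $n$, and append $n-i$ players of weight $1$. The new players never affect whether a coalition wins. So $\org$ takes the same value as in the original game on the induced permutation, and the bound proved for $i$ players applies.
\end{proof}

\section{Conclusion}

We studied the two Monte Carlo algorithms of~\cite{UTM} when one sample serves all weighted majority games with sorted weights. For Algorithm~A2, reuse costs only a constant factor over the worst single game in the Euclidean distance. For Algorithm~A1, the cost grows with the number of players. In the total variation distance, Algorithm~A2 needs about $n^{2/3}/\varepsilon^2$ samples.

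The constants in our proofs are far from practical, and a gap of order $\ln^4n$ remains in the total variation bound. Our lower bounds concern independent uniform permutations. We do not know whether a designed list of permutations can be much shorter than $n^{2/3}$ and still give small total variation error for every game.

\section*{APPENDIX (Inequalities for Empirical Processes)}

We use the following known results. Here $P_M$ is the empirical measure of $M$ independent samples $U^{(1)},\ldots,U^{(M)}$ from a law $P$, and $\sigma_1,\ldots,\sigma_M$ are independent uniform signs, independent of the samples.

\begin{theorem}\label{tools}
{\rm (1) (Dvoretzky-Kiefer-Wolfowitz inequality~\cite{Massart})}
If $P$ is a law on $\mathbb R$, then
\[
\Prob\Big[\sup_t\big|P_M((-\infty,t))-P((-\infty,t))\big|>\eta\Big]\le2e^{-2M\eta^2}.
\]

\noindent
{\rm (2) (Bounded differences~\cite{BLM})}
Let $Z$ be a function of the samples that changes by at most $a$ when one sample is replaced. Then $Z$ has variance at most $Ma^2/4$, and $\Prob[Z\ge\Exp Z+s]\le\exp(-2s^2/(Ma^2))$ for $s>0$.

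\noindent
{\rm (3) (\cite{GK}, \cite[Chapter~13]{BLM})}
Let $\mathcal C$ be a countable class of events with VC dimension at most $V$, where $V\ge1$. Suppose that $P(A)\le p$ for all $A\in\mathcal C$, where $0<p\le1$. Then
\[
\Exp\sup_{A\in\mathcal C}|P_M(A)-P(A)|\le C\left(\sqrt{\frac{pV\ln(2/p)}M}+\frac{V\ln(2/p)}M\right).
\]

\noindent
{\rm (4) (Sudakov minoration for signs~\cite[Chapter~5]{Tal})}
If $a_1,\ldots,a_r\in[-1,1]^M$ are at mutual Euclidean distance at least $\rho$, then
\[
\Exp\max_k\sum_m\sigma_ma_{k,m}\ge c\min\{\rho\sqrt{\ln r},\,\rho^2\}.
\]

\noindent
{\rm (5) (Symmetrization~\cite[Chapter~11]{BLM})}
For a finite class $\mathcal C$ of events,
\[
\Exp\max_{A\in\mathcal C}\Big|\sum_m\sigma_m\big(\one[U^{(m)}\in A]-P(A)\big)\Big|
\le2M\,\Exp\max_{A\in\mathcal C}|P_M(A)-P(A)| .
\]
Omitting the term $P(A)$ changes the left side by at most $\Exp|\sum_m\sigma_m|\le\sqrt M$.
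\end{theorem}

\end{document}
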